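# Personalization Makes Private Collaboration Possible Without a Private Global Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated systems broadcast differentially private information, which each user then combines with its own data. For halfspaces and neural networks, no privately published classifier has a distribution-free accuracy guarantee, so it is unclear whether collaboration can help at all. We show that it can, and determine by how much. Our result covers every o-minimally definable class of infinite Littlestone dimension, including halfspaces and standard neural architectures. For $N$ users with $n$ samples each and heterogeneity $\kappa$, the minimax excess risk in the billboard model is, up to logarithmic factors,

$$n^{-1/2}\min\{1,\;N^{-1/2}+(\epsilon N)^{-1}+n^{-1/4}+\sqrt\kappa\}.$$

For identical users and constant $\epsilon$, privacy is therefore nearly free up to $\sqrt n$ users, after which the risk stays at $n^{-3/4}$. The algorithm rests on a coding theorem: any definable classifier can be described in polylogarithmically many bits to a receiver who holds only unlabeled samples.

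## 1. Introduction

In federated learning, users keep their data and a server coordinates training. Under user-level differential privacy (DP), the server's broadcasts must hide each user's entire dataset, but each user may combine them freely with its own data. Bietti et al. (2022) asked whether this freedom improves the tradeoff between privacy and accuracy. They analyzed a personalized SGD method for smooth convex losses, and left neural networks and adaptive personalization as future directions. For identical users, the variance term of their bound is monotone in the level of personalization. It says when to learn locally and when to learn globally, but not whether the two together can do what neither does alone.

We study this question without convexity, Lipschitz or margin assumptions. User $i$ draws $n$ examples from a distribution $P_i$ and outputs a classifier $\hat h_i$. Given comparators $h_1,\dots,h_N$ from a class $\mathcal H$, the goal is to minimize

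$$\frac1N\sum_{i=1}^N\big(\mathbb E f_i(\hat h_i)-f_i(h_i)\big),\qquad f_i(h):=\Pr_{(x,y)\sim P_i}[h(x)\ne y].\tag{1}$$

Local learning achieves $n^{-1/2}$. Private global learning fails completely: even thresholds on the line cannot be learned privately, however many users participate (Alon et al., 2019b). This leads to our question:

**When no private global model is useful, can users still benefit from one another, and by how much?**

They can, because the server need not publish a model. It can publish a description that becomes a model only when read against a user's own data. For thresholds, the description is the fraction of inputs below the best threshold. Each user locates this quantile in its sample up to probability mass $n^{-1/2}$. Fine-tuning within that window then costs only $\sqrt{n^{-1/2}/n}=n^{-3/4}$.

We show that such descriptions exist for essentially every standard parametric model, and that the resulting rate cannot be improved. Up to polylogarithmic factors in $n$, the minimax value of (1) is

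$$\Phi:=\frac1{\sqrt n}\min\Big\{1,\ \frac1{\sqrt N}+\frac1{\epsilon N}+\frac1{n^{1/4}}+\sqrt\kappa\Big\},\tag{2}$$

where $\kappa$ measures heterogeneity.

Concretely, Theorem 4.2 constructs the descriptions. Theorems 4.3 and 4.4 turn them into a pure DP algorithm that chooses its own level of personalization. Theorem 4.5 gives the matching lower bound, which allows approximate DP and broadcasts of any length.

## 2. Related Work

**Model personalization.** Existing guarantees for private personalization concern convex losses (Bietti et al., 2022; Huang et al., 2023) or shared representations with distributional, Lipschitz or margin conditions (Jain et al., 2021; Snedeker et al., 2025). Aliakbarpour et al. (2024) relate the billboard model to metalearning and separate it from joint DP, on problems whose error vanishes as $N\to\infty$. For halfspaces or neural networks over the reals, we know of no earlier distribution-free billboard guarantee that beats local learning.

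**Privacy.** Private learnability is equivalent to finite Littlestone dimension (Alon et al., 2019b; Bun et al., 2020); see Moran and Yan (2026) for recent sample bounds. Known ways around this barrier restrict the distribution (Blanchard et al., 2026), answer prediction queries (Dwork and Feldman, 2018; Yan, 2026), or use public data.

The last approach is closest to ours. With $n$ public samples available before private training, the best excess risk is $\tilde\Theta(1/n)$ (Beimel et al., 2013; Alon et al., 2019a). In our setting no sample is public, and a user's data can be used freely only after the broadcast. For convex problems, combining public and private data does not beat the natural baselines in the worst case (Lowy et al., 2023; Ullah et al., 2024).

**Techniques.** Feldman and Xiao (2015) connect pure DP to one-way communication. When two parties hold unrelated samples, the communication needed to learn a halfspace grows with the domain (Braverman et al., 2019). Our descriptions avoid this because the receiver samples from nearly the sender's distribution.

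The sender simulates and corrects the receiver, as in Aaronson (2005), using a soft version of the halving algorithm (Littlestone, 1988). The decoder ends with a minimum-distance step (Yatracos, 1985). Our lower bound starts from the Ramsey method of Alon et al. (2019b), and adds a finite form of the stability of Hilbert space (Krivine and Maurey, 1981). The exponent $3/4$ arises for the same reason as in Bahadur's (1966) expansion of sample quantiles.

## 3. Preliminaries

### 3.1 Problem setting

User $i$ holds $S_i\sim P_i^n$ on $\mathcal X\times\{0,1\}$, independently of the other users. Let $\mu_i$ be the marginal of $P_i$ on $\mathcal X$. We write $\mu(g)$ for $\mathbb E_\mu g$, and $\mu(g\ne g')$ for the disagreement probability. We adopt the usual measurability conventions of VC theory.

**Definition 3.1 (Heterogeneity).** For $\kappa\in[0,1]$, an instance $(P_i,h_i)_{i\le N}$ is *$\kappa$-similar* if some distribution $\mu$ and some $h^\circ\in\mathcal H$ satisfy, for all $i$,
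$$\mathrm{TV}(\mu_i,\mu)\le\kappa,\qquad \mu(h_i\ne h^\circ)\le\kappa.$$

Here $h^\circ$ plays the role of a global model and $h_i$ that of its personalized version. The conditional label distributions are arbitrary and may differ between users.

**Assumption 3.2 (Definability).** The domain is $\mathcal X=\mathbb R^d$, and $\mathcal H=\{x\mapsto \mathbf 1[(\theta,x)\in A]:\theta\in\mathbb R^p\}$ for a set $A$ definable in an o-minimal expansion of the real field.

Any fixed formula built from arithmetic, comparisons, $\exp$ and $\operatorname{erf}$ qualifies (Wilkie, 1999). This covers halfspaces, decision trees of fixed size, and fixed architectures with ReLU, sigmoid or GELU units and softmax attention. Neither weights nor inputs need to be bounded.

Definable classes have finite VC dimension (van den Dries, 1998, Ch. 5). We denote that of $\mathcal H$ by $V$. The Littlestone dimension is infinite whenever the class expresses all thresholds along a line segment.

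### 3.2 User-level (joint) differential privacy

**Definition 3.3 (Dwork et al., 2006).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for every event $E$, whenever $S'$ is obtained from $S=(S_1,\dots,S_N)$ by replacing one $S_i$.

**Billboard model.** The server publishes $b\sim M(S)$ for an $(\epsilon,\delta)$-DP mechanism $M$. User $i$ then computes $\hat h_i$ from $b$, $S_i$ and independent coins. This is the model of Hsu et al. (2014), adopted by Bietti et al. (2022), and it implies joint DP (Kearns et al., 2014).

The message $b$ may contain many rounds of broadcasts. The server shares no secret randomness with individual users, since that would create private channels.

Let $\mathcal R$ be the infimum, over billboard algorithms, of the supremum of (1) over $\kappa$-similar instances. Throughout, $0<\epsilon\le1$ and $n\ge3$.

## 4. Main Algorithm and Analysis

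We first specify what the server should publish.

**Definition 4.1 (Short descriptions).** A class $\mathcal G$ has *short descriptions* if there is a constant $a\ge1$ with the following property. For all $L\ge2$ and $\alpha\in[e^{-L},1]$, there are a set $Z_{L,\alpha}$ with $\ln|Z_{L,\alpha}|\le L^a$ and a randomized decoder. The decoder reads some $z\in Z_{L,\alpha}$ and at most $L^a\alpha^{-2}$ unlabeled points, and returns a classifier $\hat g$. For every distribution $\mu$ and every $g\in\mathcal G$, some $z$ ensures
$$\Pr\big[\mu(\hat g\ne g)\le L^a\alpha\big]\ge1-e^{-L}$$
whenever the points are i.i.d. from any $\mu'$ with $\mathrm{TV}(\mu,\mu')\le\alpha$.

The set $Z_{L,\alpha}$ and the decoder do not depend on $\mu$. A cover built from a sample would not suffice, because different users would build different covers. The same $z$ must mean nearly the same classifier to all of them.

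**Theorem 4.2 (Descriptions).** *Every class satisfying Assumption 3.2 has short descriptions.*

The proof is in Appendix A.1. Two classifiers that threshold the last coordinate can be told apart by a test that ignores this coordinate. By induction, such tests have short descriptions. We show that the correlations of $g$ with $O(L)$ well-chosen tests are enough to recover it.

Set $m=\lfloor n/3\rfloor$, $L=2+\ln n$, $\alpha_0=L^{a/2}/\sqrt m$ and $\tau=C\sqrt{(V+L)/m}$, for a large absolute constant $C$. The *menu* $\mathcal B$ consists of all pairs $b=(\alpha,z)$, where $\alpha\in[\alpha_0,1]$ is a power of two and $z\in Z_{L,\alpha}$. The entry $b$ has radius $\rho_b=6L^a\alpha$. If the menu is empty, users learn locally.

> **Algorithm 1: Describe and personalize**
>
> 1. The server publishes data-independent coins for the users' decoders.
> 2. Each user $i$ takes three disjoint parts $S_i^1,S_i^2,S_i^3$ of its data, each of size $m$. Let $\hat f_i$ be the empirical risk on $S_i^3$. For each $b\in\mathcal B$, the user does the following.
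>    - *Decode:* obtain $\hat g$ from $b$ and the inputs of $S_i^1$.
>    - *Fine-tune:* let $h_{i,b}$ minimize the error on $S_i^2$ among all $h\in\mathcal H$ that disagree with $\hat g$ on at most a fraction $\rho_b$ of $S_i^2$. If there is no such $h$, take any member of $\mathcal H$.
>    - *Score:* send $c_i(b)=\min\{\hat f_i(h_{i,b})-\min_{\mathcal H}\hat f_i,\ \tau\}$ to the server.
> 3. The server publishes one $b$, drawn with probability proportional to $\exp\big(-\frac{\epsilon}{2\tau}\sum_i c_i(b)\big)$.
> 4. User $i$ outputs $h_{i,b}$ if $c_i(b)<\tau$, and a minimizer of $\hat f_i$ over $\mathcal H$ otherwise.

The radius is the level of personalization. It is selected privately along with the description, so the algorithm does not need to know $\kappa$.

**Privacy analysis.** Step 3 is the exponential mechanism (McSherry and Talwar, 2007).

**Theorem 4.3 (Privacy).** *Algorithm 1 is an $(\epsilon,0)$-DP billboard algorithm.*

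**Generalization analysis.** We now bound the excess risk. Both proofs are in Appendix A.2.

**Theorem 4.4 (Generalization).** *Under Assumption 3.2, Algorithm 1 has excess risk (1) at most $(\ln n)^{C_{\mathcal H}}\,\Phi$ on every $\kappa$-similar instance, where $C_{\mathcal H}$ depends only on $\mathcal H$. Moreover, for arbitrary distributions, every user satisfies $\mathbb Ef_i(\hat h_i)\le\inf_{\mathcal H}f_i+O(\tau)$.*

**Characterizing benefits of personalization.** Every term of $\Phi$ is necessary, as we prove in Appendix A.3.

**Theorem 4.5 (Lower bound).** *There are absolute constants $c,c_0,n_0>0$ such that the following holds. If $\mathcal H$ has infinite Littlestone dimension, $n\ge n_0$ and $\delta\le c_0/N$, then $\mathcal R\ge c\,\Phi$. This holds even if users may output arbitrary classifiers, and even if they all have the same conditional label distribution and the same comparator.*

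Hence $\mathcal R=\tilde\Theta(\Phi)$ for every definable class that is not privately learnable.

**Local vs global learning.** For identical users and constant $\epsilon$, the worst-case rates for these classes are as follows, up to logarithms.

| Method | Excess risk |
|---|---|
| Private global model | $1$ |
| Local learning | $n^{-1/2}$ |
| Private broadcast with personalization | $(Nn)^{-1/2}+n^{-3/4}$ |
| Pooling without privacy | $(Nn)^{-1/2}$ |

Joint learning thus improves polynomially on both extremes. It matches non-private pooling for up to $\sqrt n$ users, and further users do not improve the rate. Theorem 4.5 also shows that covariate shift alone costs $\sqrt{\kappa/n}$, although it does not affect the pooled rate against a common comparator.

## 5. General Losses, Dimension Dependence, Other VC Classes

The proofs for this section are in Appendices A.4–A.6.

**General losses.** The upper bound extends to nonconvex stochastic optimization.

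**Corollary 5.1 (Bounded losses).** *Let $\ell(\theta,\xi)\in[0,1]$ be definable, and suppose all $P_i$ are within total variation $\kappa$ of one distribution. An $(\epsilon,0)$-DP billboard algorithm returns parameters $\hat\theta_i$ with*
$$\frac1N\sum_i\mathbb E\,\mathbb E_{\xi\sim P_i}\ell(\hat\theta_i,\xi)\le\inf_\theta\frac1N\sum_i\mathbb E_{\xi\sim P_i}\ell(\theta,\xi)+(\ln n)^{C_\ell}\,\Phi .$$

**Dimension dependence.** The exponent $C_{\mathcal H}$ grows with the dimension. For halfspaces, a longer description makes the dependence on $d$ polynomial, at the price of more users.

**Theorem 5.2 (Halfspaces).** *Let $\mathcal H$ be the halfspaces in $\mathbb R^d$, with $\kappa=0$ and $\epsilon N\ge d^2n^{3/2}$. An $(\epsilon,0)$-DP billboard algorithm has excess risk at most $Cd^{5/4}n^{-3/4}\ln n$, for an absolute constant $C$.*

Up to logarithms, this beats the local rate $\sqrt{d/n}$ once $n\gg d^3$.

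**Other VC classes.** Assumption 3.2 cannot be weakened to finite VC dimension.

**Theorem 5.3 (Geometry is needed).** *There is a class of VC dimension at most $2$ on a countable domain for which $\mathcal R\ge c/\sqrt n$, for all $N$ and all $\delta\le c_0/N$, even when the users are identical.*

## 6. Discussion and Conclusion

Personalization lets users benefit from a private broadcast even when no broadcast model could be accurate. For definable classes, we determined the size of this benefit in terms of $N$, $n$, $\epsilon$ and $\kappa$.

The results are statistical. The menu has quasi-polynomial size in $n$, and the algorithm uses exact empirical risk minimization. The $n^{-3/4}$ lower bound concerns the billboard model rather than all jointly private algorithms. Like other Ramsey bounds, it needs very large domains. Efficient descriptions remain open, as does polynomial dependence on the size of a neural network.

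## Appendix A. Proofs of Main Results

We use standard facts about a class of sets of VC dimension at most $V$ (Boucheron et al., 2005; Haussler, 1995). It induces at most $(m+1)^V$ patterns on $m$ points. Under any distribution, it has an $\alpha$-cover of size $(C/\alpha)^{V}$ in disagreement distance. Fixed Boolean combinations of such classes have VC dimension $O(V)$.

Let $P_m$ be the empirical measure of $m$ draws from $P$, and let $u\ge1$. Each of the following holds for all sets $A$ in the class simultaneously, with probability at least $1-e^{-u}$:

$$|P(A)-P_m(A)|\le C\sqrt{(V+u)/m},\tag{3}$$

$$|P(A)-P_m(A)|\le C\big(\sqrt{P_m(A)\,\zeta}+\zeta\big),\qquad\zeta=\frac{V\ln(m+1)+u}{m}.\tag{4}$$

### A.1 Proof of Theorem 4.2 (Descriptions)

Say that a class $\mathcal T$ *separates* $\mathcal G$ if, for all $g,g'\in\mathcal G$, some test $r\in\mathcal T$ equals $g$ wherever $g\ne g'$. For this test, $\mu(gr)-\mu(g'r)=\mu(g=1,g'=0)$. Exchanging $g$ and $g'$ gives

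$$\mu(g\ne g')\le2\sup_{r\in\mathcal T}|\mu(gr)-\mu(g'r)|.\tag{5}$$

**Lemma A.1.** *Let $\mathcal G$ and $\mathcal T$ have finite VC dimension. If $\mathcal T$ separates $\mathcal G$ and has short descriptions, then $\mathcal G$ has short descriptions.*

*Proof.* Constants may depend on the two classes. Since $L\ge2$, they can be absorbed into the exponent $a$. We may assume $\alpha\le1/200$, as the guarantee is otherwise vacuous for large $a$.

Let $V$ be the VC dimension of $\mathcal G$, and set
$$m_0=\lfloor1/(100\alpha)\rfloor,\qquad T=\lceil10(V\ln(m_0+1)+1)\rceil=O(L).$$
We use the descriptions of $\mathcal T$ with parameters $L+\ln(4T)$ and $\alpha$. Let $\rho_0=L^{O(1)}\alpha$ be their error bound. Put $\rho=\rho_0+CL\alpha$ for a large constant $C$, and $\lambda=100T\rho$. For each $W\in\mathcal X^{m_0}$, fix a set $\mathcal G_W\subseteq\mathcal G$ containing one representative of each pattern on $W$.

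*The description.* Fix $\mu$ and $g$. Given tests $r_1,\dots,r_k$, define
$$w_k(g')=\exp\Big(-\frac1\lambda\sum_{l\le k}|\mu(g'r_l)-\mu(gr_l)|\Big),\qquad Q_k(W)=\sum_{g'\in\mathcal G_W}w_k(g').$$
Let $\Pi_k$ be the law obtained by drawing $W\sim\mu^{m_0}$, and then $g'\in\mathcal G_W$ with probability proportional to $w_k$. Call a test $r$ *bad* if
$$\Pr_{g'\sim\Pi_k}\big[|\mu(g'r)-\mu(gr)|>\lambda\big]>1/4.$$
Starting from $k=0$, append a bad test as long as one exists and $k<T$. We claim that this stops before $k=T$.

Let $E$ be the event that $\mathcal G_W$ contains a classifier within $\mu$-distance $\rho$ of $g$. Applying (4) to disagreement sets that miss $W$ gives $\Pr[E]\ge19/20$. On $E$, for all $k\le T$,
$$-1\le-T\rho/\lambda\le\ln Q_k(W)\le V\ln(m_0+1).$$

Let $p(W)$ be the probability under $\Pi_k$, given $W$, that $r_{k+1}$ shows a discrepancy above $\lambda$. Then $Q_{k+1}/Q_k\le1-(1-e^{-1})p(W)$. So $\mathbb E[\mathbf 1_E\ln Q_k]$ drops by more than
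$$(1-e^{-1})(1/4-1/20)>1/8$$
at each step. This forces $k\le8(V\ln(m_0+1)+1)<T$. Thus the final $\Pi_k$ has no bad test.

The description of $g$ lists the descriptions of $r_1,\dots,r_k$ under $\mu$, together with multiples $v_l$ of $\alpha$ satisfying $|v_l-\mu(gr_l)|\le\alpha$. There are $\exp(L^{O(1)})$ possible lists.

*The decoder.* Each of Steps 1–3 uses fresh points from $\mu'$ and fails with probability at most $e^{-L}/4$. We analyze each step conditionally on the earlier ones, assuming they succeeded.

1. Decode the tests. By a union bound, $\mu(\hat r_l\ne r_l)\le\rho_0$ for all $l$.

2. Form the empirical measure $\nu$ of $O(L/\alpha^2)$ points. By (3) and $\mathrm{TV}(\mu,\mu')\le\alpha$,
$$|\nu(g'r)-\mu(g'r)|\le2\alpha\quad\text{for all }g'\in\mathcal G,\ r\in\mathcal T\cup\{\hat r_1,\dots,\hat r_k\}.$$
Define $\hat w(g')=\exp(-\lambda^{-1}\sum_l|\nu(g'\hat r_l)-v_l|)$. Each summand is within $\rho_0+3\alpha\le\rho$ of its counterpart in $w_k$. Hence $e^{-0.01}\le\hat w/w_k\le e^{0.01}$.

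3. Let $J=\Theta(L)$ be odd and large enough. For $j=1,\dots,J$, draw a sample $W_j$ of size $m_0$, and then $g_j\in\mathcal G_{W_j}$ with probability proportional to $\hat w$. The law of $W_j$ is within total variation $0.01$ of $\mu^{m_0}$. Since no test is bad, each fixed $r\in\mathcal T$ satisfies
$$\Pr\big[|\mu(g_jr)-\mu(gr)|>\lambda\big]\le e^{0.02}(1/4+0.01)<1/3.$$
Apply Hoeffding's inequality and a union bound over an $\alpha$-cover of $\mathcal T$ under $\mu$, which has size $e^{O(L)}$. Then, for every $r\in\mathcal T$, a majority of the $g_j$ have discrepancy at most $\lambda+\alpha$. So $\mathrm{med}(r):=\operatorname{median}_j\nu(g_jr)$ is within $\lambda+3\alpha$ of $\mu(gr)$ for every $r\in\mathcal T$.

4. Output any $\hat g\in\mathcal G$ with $\sup_{r\in\mathcal T}|\nu(\hat gr)-\mathrm{med}(r)|\le\lambda+5\alpha$.

The classifier $g$ is feasible in Step 4. Every feasible $\hat g$ has $|\mu(\hat gr)-\mu(gr)|\le2\lambda+10\alpha$ for all $r\in\mathcal T$. By (5), $\mu(\hat g\ne g)\le4\lambda+20\alpha=L^{O(1)}\alpha$. The decoder reads $L^{O(1)}\alpha^{-2}$ points in total. ∎

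*Proof of Theorem 4.2.* Finite classes have short descriptions, and the property passes to subclasses. It also passes to a fixed Boolean combination of $k$ classes: describe each component with parameter $L+\ln k$ and add the errors.

We use induction on $d$, over all definable classes. For $d=0$ the class is finite. For $d\ge1$, write $x=(\bar x,x_d)$. A definable class that ignores $x_d$ has short descriptions by induction, since projection does not increase total variation.

By cell decomposition (van den Dries, 1998, Ch. 3), $A$ is a finite union of sets of the forms
$$\{(\theta,\bar x)\in B,\ x_d=\varphi(\theta,\bar x)\},\qquad\{(\theta,\bar x)\in B,\ \varphi(\theta,\bar x)<x_d<\psi(\theta,\bar x)\}.$$
Here $B,\varphi,\psi$ are definable, and either bound in the second form may be absent. Extend $\varphi$ and $\psi$ by zero outside $B$. Then $\mathcal H$ lies in a fixed Boolean combination of definable classes that ignore $x_d$ and definable classes of the form
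$$\mathcal G=\{x\mapsto\mathbf 1[\sigma x_d\le\varphi(\theta,\bar x)]:\theta\in\mathbb R^p\},\qquad\sigma\in\{\pm1\}\text{ fixed}.$$

Where the members of $\mathcal G$ with parameters $\theta$ and $\theta'$ disagree, the first equals $\mathbf 1[\varphi(\theta,\bar x)\ge\varphi(\theta',\bar x)]$. These tests form a definable class that ignores $x_d$ and separates $\mathcal G$. Lemma A.1 completes the induction. ∎

### A.2 Proofs of Theorems 4.3 and 4.4 (Privacy and generalization)

*Proof of Theorem 4.3.* Fix the public coins. Replacing one user's data changes each total score by at most $\tau$. Each weight, and their sum, therefore changes by a factor of at most $e^{\epsilon/2}$. Step 4 uses only the broadcast and $S_i$. ∎

The next lemma holds for any finite menu whose entries specify a decoder and a radius.

**Lemma A.2.** *Suppose some $b^*\in\mathcal B$ has radius $\rho\ge2\sqrt{L/m}$, and each user decodes it to a classifier $\hat g$ with $\mu_i(\hat g\ne h_i)\le\rho/2$ with probability at least $1-e^{-L}$. Then, up to an absolute constant, the excess risk of Algorithm 1 is at most*
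$$\sqrt{\frac{\rho(V+1)L}{n}}+\frac{(V+1)L}{n}+\sqrt{\frac{\ln|\mathcal B|}{Nn}}+\frac{\tau\ln|\mathcal B|}{\epsilon N}.$$

*Proof.* We first bound the risk of $h_{i,b^*}$. By Hoeffding's inequality, $h_i$ is feasible in the fine-tuning step for $b^*$, except with probability $2e^{-L}$. In that case $h_{i,b^*}$ makes no more errors than $h_i$ on $S_i^2$, and they disagree on at most a fraction $2\rho$ of it. Apply (4) to the sets $\{h\ne y=h_i\}$ and $\{h=y\ne h_i\}$, for $h\in\mathcal H$. This bounds $\mathbb Ef_i(h_{i,b^*})-f_i(h_i)$ by a constant times the first two terms.

Next, let $\Delta_i=\sup_{\mathcal H}|\hat f_i-f_i|$ and $\xi_{i,b}=(f_i-\hat f_i)(h_{i,b})$. By (3), $2\Delta_i\le\tau$ except with probability $e^{-L}$. On this event, whichever $b$ is published,

$$f_i(\hat h_i)\le\min_{\mathcal H}\hat f_i+c_i(b)+\xi_{i,b}.\tag{6}$$

Indeed, if $c_i(b)<\tau$, then (6) is an equality. Otherwise its left side is at most $\min\hat f_i+\Delta_i$, and its right side is at least $\min\hat f_i+\tau-\Delta_i$. Off the event, (6) fails by at most $2$.

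The Gibbs variational principle gives
$$\mathbb E_b\sum_ic_i(b)\le\sum_ic_i(b^*)+\frac{2\tau}{\epsilon}\ln|\mathcal B|.$$
Also $\min\hat f_i+c_i(b^*)\le\hat f_i(h_{i,b^*})$, whose expectation is $\mathbb Ef_i(h_{i,b^*})$.

Finally, condition on the coins and on all $S_i^1,S_i^2$. For each $b$, the quantity $N^{-1}\sum_i\xi_{i,b}$ is an average of $Nm$ independent centered variables with range $1$. Its expected maximum over $b$ is thus at most $\sqrt{\ln|\mathcal B|/(2Nm)}$. Averaging (6) over the users proves the lemma. ∎

*Proof of Theorem 4.4.* The output always satisfies $\hat f_i(\hat h_i)\le\min\hat f_i+\tau$. Hence $f_i(\hat h_i)\le\inf_{\mathcal H}f_i+\tau+2\Delta_i$. This proves the second claim, and the first branch of the minimum in $\Phi$. It also covers an empty menu, since $n$ is then bounded in terms of $a$.

Otherwise, let $\alpha$ be the least power of two that is at least $\max(\kappa,\alpha_0)$. Let $z$ describe $h^\circ$ under $\mu$. With probability at least $1-e^{-L}$, user $i$ obtains
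$$\mu_i(\hat g\ne h_i)\le L^a\alpha+2\kappa\le3L^a\alpha.$$
Lemma A.2 applies with $b^*=(\alpha,z)$, $\rho\le12L^a(\kappa+\alpha_0)$ and $\ln|\mathcal B|\le2L^a$. This gives the second branch. ∎

### A.3 Proof of Theorem 4.5 (Lower bound)

The main step shows that, on a suitable subdomain, a user cannot exploit how its points interleave with those of the other users.

**Lemma A.3 (Interleaving).** *Fix integers $p,q,k,K$ and $\eta>0$, and let $\Lambda$ be large enough. Consider $k$ functions $F:[\Lambda]^p\times[\Lambda]^q\to[-1,1]$. Suppose that, whenever all coordinates of $s$ but one, $s_l$, are fixed, each function has the form*
$$F(s,t)=\langle u_{s_l},v_t\rangle,\qquad\|u_{s_l}\|\le3,\quad\|v_t\|\le1,$$
*in some Hilbert space. Then there is a set $Y\subseteq[\Lambda]$ of size $K$ with the following property. If $(s,t)$ and $(s',t')$ each consist of $p+q$ distinct elements of $Y$, the tuples $s,s'$ have the same relative order, and so do $t,t'$, then every $F$ satisfies $|F(s,t)-F(s',t')|\le\eta$.*

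*Proof.* Color each $(p+q)$-subset by the values of all the functions on all its arrangements, recorded in intervals of length $\eta'$. Ramsey's theorem gives an arbitrarily large set $Y'$ on which tuples with the same joint order have values within $\eta'$.

Consider two joint orders that differ by swapping an adjacent $s$-entry and $t$-entry. Place the other entries so that $2^{J+1}$ consecutive elements of $Y'$ are left for this pair. Let $y_1<\dots<y_{2^J}$ be every other element of that run.

The averages of $u_{y_j}$ over dyadic blocks of indices form a martingale, whose expected squared increments sum to at most $9$. So some dyadic block has two halves whose averages differ by at most $6/\sqrt J$ in norm. Put the $t$-entry between these halves, and average $F$ over the $s$-entry in each half. It follows that values at the two joint orders differ by at most $6/\sqrt J+2\eta'$.

Any two interleavings are connected by at most $2pq$ such swaps. Take $J$ large, $\eta'$ small, and $Y$ any $K$-subset of $Y'$. ∎

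**Trimming the mechanism.** Restrict $M$ to a finite domain and fix a dummy local dataset. Let $S^{-j}$ be $S$ with $S_j$ replaced by the dummy. Taking the minimum of densities, define
$$M^\circ(S)=\min\{M(S),\,e^\epsilon M(S^{-1}),\dots,e^\epsilon M(S^{-N})\}.$$
By privacy, $M^\circ(S)$ has mass at least $1-N\delta$.

As one point of user $j$ varies, $M^\circ(S)$ has density at most $e<3$ with respect to the fixed probability measure $M(S^{-j})$. So whenever $|v_t|\le1$, the integral $\int v_t(b)\,dM^\circ(S)(b)$ has the form required by Lemma A.3, in the space $L^2(M(S^{-j}))$.

*Proof of Theorem 4.5.* It suffices to prove each term of $\Phi$, capped at $n^{-1/2}$, separately. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12+\gamma)\|\mathrm{Ber}(\frac12-\gamma))\le16\gamma^2$ for $\gamma\le1/4$.

**Step 1: the terms that decrease with $N$.** Put all input mass on a point where $\mathcal H$ takes both values. Let the labels have mean $\frac12+\gamma$ for all users, or $\frac12-\gamma$ for all users. A wrong prediction costs $2\gamma$. Let $e_+$ and $e_-$ be a given user's probabilities of a wrong prediction in the two cases.

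With $\gamma=1/(8\sqrt{Nn})$, the two laws of $S$ are within total variation $1/2$. So $e_++e_-\ge1/2$, and $\mathcal R\ge c/\sqrt{Nn}$.

Now let $\beta=\min\{1,1/(\epsilon N)\}$ and $\gamma=\beta/(100\sqrt n)$. Couple the two cases so that each user's data differ with probability at most $\beta/30$. With probability at least $14/15$, the given user's data agree and at most $1/\epsilon$ users differ. Group privacy then yields
$$1-e_+\le e\cdot e_-+eN\delta+1/15.$$
For small $c_0$, this gives $\mathcal R\ge c\beta/\sqrt n$.

**Step 2: the instance for the remaining terms.** By monotonicity in $\kappa$, assume $\kappa\le1/4$. Put $w=\lceil\sqrt n\rceil$ if $\kappa\le8/\sqrt n$, and $w=\lfloor\kappa n/8\rfloor$ otherwise. Then
$$\sqrt w/n\asymp n^{-3/4}+\sqrt{\kappa/n},$$
so we must show $\mathcal R\ge c\sqrt w/n$. Step 1 does this if $N\le n/w$. We may therefore assume $N>n/w$, so that $\delta\le c_0w/n$.

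A class of infinite Littlestone dimension contains the thresholds on an ordered set of any finite size $\Lambda$ (the Shelah–Hodges theorem; Alon et al., 2019b, Theorem 3). Identify this set with $[\Lambda]$. Let $Y\subseteq[\Lambda]$ be a set of even size $K$, to be chosen in Step 3. Let $h^*\in\mathcal H$ be $0$ on the lower half of $Y$ and $1$ on the upper half.

Draw $\beta_1,\dots,\beta_N$ independently and uniformly from $[\frac12-\kappa,\frac12+\kappa]$. User $i$ gives mass $\beta_i$ to the lower half and is uniform within each half. Labels equal $h^*(x)$ with probability $\frac12+\gamma$, where $\gamma=1/(8\sqrt w)$. With all comparators equal to $h^*$, this instance is $\kappa$-similar. The excess risk of user $i$ is $2\gamma\,\mu_i(\hat h_i\ne h^*)$.

Let $e_i$ be the expectation of $\mu_i(\hat h_i\ne h^*)$ when the server receives $S^{-i}$ but the user still holds $S_i$. By privacy, in the real execution,

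$$\mathbb E\,\mu_i(\hat h_i\ne h^*)\ge(e_i-\delta)/e.\tag{7}$$

**Step 3: removing the broadcast.** Let $s$ list the other users' points. Let $t$ list the $n$ points of user $i$ and a test point $x_0\sim\mu_i$. For each $i$, each assignment of training labels and each $y\in\{0,1\}$, define
$$F_y(s,t)=\int\Pr[\hat h_i(x_0)=y\mid b,S_i]\,dM^\circ(S^{-i})(b).$$
These functions depend only on the algorithm, and their number does not depend on $\Lambda$. Choose $K$ so large that any two of the $Nn+1$ points coincide with total probability at most $\eta$. Then take $Y$ from Lemma A.3.

Break ties between points by independent continuous variables. Let $O$ record the relative order and labels of the other users' points. Let $I$ record the relative order of $t$ and the labels of $S_i$. Then $O$ is independent of $(I,h^*(x_0))$.

Evaluating $F_0$ and $F_1$ at one representative tuple for each $(O,I)$ defines nonnegative functions $\bar F_y(O,I)$ with $\bar F_0+\bar F_1\ge1-N\delta\ge1/2$. When all points are distinct, $|F_y-\bar F_y|\le\eta$. Since $M^\circ\le M$,

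$$e_i\ge\mathbb E\,\bar F_{1-h^*(x_0)}(O,I)-2\eta\ge e^*/2-2\eta,\tag{8}$$

where $e^*$ is the Bayes error of predicting $h^*(x_0)$ from $I$ alone.

**Step 4: the Bayes error.** Let $B$ count the entries of $t$ in the lower half, and let $R$ be the rank of $x_0$ in $t$. Then $h^*(x_0)=\mathbf 1[R>B]$. By exchangeability, $R$ is uniform on $[n+1]$ and independent of $B$, and the rest of the sorting permutation carries no information.

Given $(R,B)$, the observed labels in sorted order are independent. Their means are $\frac12-\gamma$ at ranks up to $B$, and $\frac12+\gamma$ at higher ranks.

For $n\ge n_0$ and an absolute constant $c_1>0$, we have

$$\Pr[B=j]\ge c_1/w\qquad\text{whenever }|j-(n+1)/2|\le2w.\tag{9}$$

If $\kappa\le8/\sqrt n$, this follows from Stirling's formula, because $j$ is within $O(\sqrt n)$ of $(n+1)\beta_i$ for every $\beta_i$. Otherwise,
$$\Pr[B=j]=\frac{\Pr[|U-\frac12|\le\kappa]}{2\kappa(n+2)},\qquad U\sim\mathrm{Beta}(j+1,n+2-j).$$
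The mean of $U$ is within $\kappa/4$ of $\frac12$, and its variance is at most $1/(4n)$. Chebyshev's inequality gives (9).

Fix a rank $r$ within $w$ of $(n+1)/2$. Pair each $j\in\{r-w,\dots,r-1\}$ with $j+w$. The cases $B=j$ and $B=j+w$ require opposite predictions. Their label laws differ in at most $w$ positions, so they are within total variation $1/2$. By (9), each pair contributes at least $c_1/(2w)$ to the Bayes error given $R=r$.

There are $w$ pairs and at least $2w$ such ranks, so $e^*\ge c_1w/(n+1)$. For small $\eta$, (8) gives $e_i\ge c_1w/(8n)$. If $c_0\le c_1/16$, then (7) shows that every user has expected excess risk at least $c\gamma w/n\asymp\sqrt w/n$. Some choice of $\beta_1,\dots,\beta_N$ attains this bound for the average over users. ∎

### A.4 Proof of Corollary 5.1 (Bounded losses)

Use public coins to attach an independent uniform $u\in[0,1]$ to each sample $\xi$, and give the pair the label $0$. The class $h_\theta(\xi,u)=\mathbf 1[u<\ell(\theta,\xi)]$ is definable, and $f_i(h_\theta)=\mathbb E_{P_i}\ell(\theta,\xi)$. Algorithm 1 outputs members of the class, so Theorems 4.3 and 4.4 apply with any common comparator. ∎

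### A.5 Proof of Theorem 5.2 (Halfspaces)

The bound is trivial unless $n\ge d$. Let $\mathcal G_0$ contain the two constants. For $1\le j\le d$ and $\sigma=\pm1$, let
$$\mathcal G_j^\sigma=\{\mathbf 1[\sigma x_j\le w_0+w_1x_1+\dots+w_{j-1}x_{j-1}]:w\in\mathbb R^j\}.$$
Every halfspace belongs to one of these classes. The *type* of an $m$-tuple of points $X$ records the set of patterns that each class induces on $X$.

We count types as in Goodman and Pollack (1986). Consider the vectors $(1,x)$ for $x\in X$, together with the standard basis of $\mathbb R^{d+1}$. The signs of their maximal minors determine which sign vectors linear functionals induce on them (Björner et al., 1999, Ch. 3), and hence determine the type.

Any $k$ polynomials of degree at most $d$ in $md$ variables realize at most $(Cdk)^{md}$ sign vectors (Pollack and Roy, 1993). Here $k\le(m+d+1)^{d+1}$, so there are $\exp(O(d^2n\ln n))$ types.

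Let $\|\mu-\nu\|$ be the largest difference in mass over disagreement sets of two halfspaces. By (3), the empirical measure $\nu$ of $m$ draws from $\mu$ satisfies $\|\nu-\mu\|\le\beta:=C\sqrt{(d+L)/m}$ with probability at least $1-e^{-L}$.

To describe $g$, choose a tuple $X$ whose empirical measure satisfies $\|\mu_X-\mu\|\le\beta$. Record its type, a class containing $g$, and the pattern of $g$ on $X$. The decoder finds a tuple $X'$ of this type with $\|\mu_{X'}-\nu\|\le2\beta$. It outputs a member $g'$ of the recorded class that has the recorded pattern on $X'$. On the event above, $X$ is feasible and $\|\mu_X-\mu_{X'}\|\le4\beta$.

Call two members $g,g'$ of the same class *matched* if the pattern of $g$ on $X$ equals that of $g'$ on $X'$. Write $D$ and $D'$ for disagreement under $\mu_X$ and $\mu_{X'}$. We claim that matched pairs at level $j$ satisfy $D(g,g')\le4j\beta$.

This is clear for $j=0$. For $j\ge1$, as in Appendix A.1, some halfspace $r$ of lower level equals $g$ wherever $g\ne g'$. The types agree, so $r$ has a match $r'$. Then
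$$\begin{aligned}D(g,g')&=D(g',r)-D(g,r)=D(g',r)-D'(g',r')\\&\le D(g',r)-D(g',r')+4\beta\le D(r,r')+4\beta,\end{aligned}$$
which proves the claim by induction.

Thus $\mu(g\ne g')\le(4d+1)\beta$. Apply Lemma A.2 with $V=d+1$, $\rho=2(4d+1)\beta$ and $\ln|\mathcal B|=O(d^2n\ln n)$. When $\epsilon N\ge d^2n^{3/2}$, each of its four terms is $O(d^{5/4}n^{-3/4}\ln n)$. Privacy follows as in Theorem 4.3. ∎

### A.6 Proof of Theorem 5.3 (Geometry is needed)

**The class.** Let $\mathbb F=\mathbb F_2^{10}$. For $\omega=(u,u',o)\in\mathbb F^\Lambda\times\mathbb F^\Lambda\times\mathbb F_2$ and a level $l\in[\Lambda]$, put
$$v_l=(u'_1,\dots,u'_l,u_{l+1},\dots,u_\Lambda),\qquad o_l=o+\sum_{j\le l}\langle u_j,u'_j\rangle.$$
Let $h_\omega$ be the indicator of the path $\{(l,v_l,o_l):l\in[\Lambda]\}$ in $[\Lambda]\times\mathbb F^\Lambda\times\mathbb F_2$. Two points of a path determine its points at all intermediate levels, so no three points are shattered. Let $\mathcal H$ be the union of these classes over all $\Lambda$, on disjoint domains and extended by zero.

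**The instance.** Draw $\omega$ uniformly. Every user samples $x=(l,v_l,o_l+\sigma)$, with $l$ uniform on a set $Y$ and $\sigma$ a fair bit. The label equals $h_\omega(x)$ with probability $\frac12+\gamma$, where $\gamma=1/(100\sqrt n)$. As in (7), it suffices to show that user $i$ disagrees with $h_\omega$ with constant probability when the server receives $S^{-i}$.

Replace the labels of $S_i$ by fair bits. This changes probabilities by at most $0.03$. Let $s$ list the other users' levels, and let $t$ list the levels of $S_i$ and the test level $t_0$. Define
$$\varphi(b,\omega,t)=\mathbb E\big[\hat h_i(t_0,v_{t_0},0)-\hat h_i(t_0,v_{t_0},1)\big],$$
where the expectation is over the user's coins, labels and bits $\sigma$. The disagreement probability given $(b,\omega,t)$ is $\frac12(1-(-1)^{o_{t_0}}\varphi)$.

Let $j$ be the lowest level in $t$. The function $\varphi$ depends on $\omega$ only through the $v_l$ with $l\ge j$, so it does not depend on $u_j$ or $o$. For each $i$, and each choice of the other users' labels and bits $\sigma$, set
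$$F(s,t)=\mathbb E_\omega\!\int(-1)^{o_{t_0}}\varphi\;dM^\circ(S^{-i}),\qquad G(s,t)=\mathbb E_\omega\!\int\Big|\mathbb E_{u'_j}(-1)^{\langle u_j,u'_j\rangle}\varphi\Big|\,dM^\circ(S^{-i}).$$
These satisfy the hypothesis of Lemma A.3, in an $L^2$ space over pairs $(\omega,b)$. Choose $Y$ by that lemma, large enough that levels coincide with total probability at most $\eta$.

Suppose first that all of $t$ lies below all of $s$. The server's data are then determined by $(u',u_{-j},o_j)$, which is independent of $u_j$. Averaging over $u_j$ and using Parseval's identity gives $G\le2^{-5}$. By the lemma, $G\le2^{-5}+\eta$ for every interleaving.

Suppose next that all of $t$ lies above all of $s$. The server's data then do not depend on $u'_j$, and $o_{t_0}$ is $\langle u_j,u'_j\rangle$ plus terms free of $u'_j$. Averaging over $u'_j$ gives $|F|\le G$. By the lemma, $|F|\le2^{-5}+2\eta$ for every interleaving.

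Accounting for coinciding levels, the trimmed mass and the replaced labels, the disagreement probability is at least
$$\tfrac12\big(1-2^{-5}-3\eta-N\delta\big)-0.03.$$
This is at least $0.4$ for small $\eta$ and $c_0$. Averaged over $\omega$, every user therefore has excess risk at least $2\gamma(0.4-\delta)/e\ge c/\sqrt n$. Some $\omega$ attains this bound for the average over users. ∎
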